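# A short proof of the water-filling rule for viral marketing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morărescu, Varma, Buşoniu and Lasaulce studied a marketer who acts on a linear consensus network through impulsive campaigns. Their main result says that, if the network has a directed spanning tree, a given campaign budget is best shared among the agents by water-filling. This holds for the cost of one campaign, and for the final cost when consensus is reached between campaigns. We derive both statements from one identity for the cost and one summation by parts, without multipliers or derivatives of the cost. The same tools give their optimal broadcasting schedule and, for the cost of one campaign, their rule for clustered networks. For the final cost of several campaigns, a three-agent example shows that the clustered rule is false, and we prove a corrected, implicit version.

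*Keywords:* Social networks, hybrid systems, budget allocation.

## 1. Introduction

In averaging models of opinion formation [3], an advertisement shown to one person goes on to affect those who listen to that person. A marketer with limited resources must therefore decide whom to address and when. This question has been studied for advertising channels operated in continuous time [4] and for competing marketers [5, 6].

Morărescu, Varma, Buşoniu and Lasaulce [1] (see also the conference version [2]) treat a single marketer whose campaigns make the opinions jump. Their answer is a water-filling rule: rank the agents by influence power and saturate them in that order until the budget runs out. The core of the result is Propositions 5.1 and 5.2 of [1], with companions for broadcasting (Proposition 4.1) and for clusters (Proposition 5.3). Their proof, the only one we know, first solves a nonlinear program through its Karush–Kuhn–Tucker (KKT) conditions. It then squares the cost and differentiates it through the successive campaigns to match that program.

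In this paper we work with the distance of each opinion to the target. A campaign simply multiplies this distance by a factor, so the cost of one campaign is affine in the control. If the whole network reaches consensus between campaigns, the final cost is a product of nonnegative affine factors, one per campaign, and these can be minimized separately.

The ingredients are not new. Our Lemma 1 is Dantzig's solution of the continuous knapsack problem [7], proved by the summation by parts familiar from Edmonds' greedy algorithm [8]. Section 4 uses the usual tangent-line proof of majorization inequalities [9]. Silva [10] ranks agents greedily by centrality per unit cost for a single intervention. Zhuang et al. [11, Theorem 1] obtain a product formula for identical interventions repeated at consensus. Closest of all, Section 6.2 of [1] writes the cost of an *already optimized* discrete policy as a product, in order to run dynamic programming. Our observation is that the product formula holds for *every* policy and therefore proves the optimality itself.

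Section 2 recalls the model, and Section 3 gives the identity and the lemma. Broadcasting is treated in Section 4. The main result is proved in Sections 5.1 and 5.2. Sections 5.3 and 6, which that proof does not use, concern the final cost in clustered networks.

## 2. Problem statement

Agents $1,\dots,N$ start with opinions $x(t_0^-)\in[0,1]^N$ and interact with weights $a_{ij}\ge0$. The Laplacian $L$ has entries $L_{ij}=-a_{ij}$ for $i\ne j$ and $L_{ii}=\sum_{j\ne i}a_{ij}$. The marketer has a target $d\in\{0,1\}$ and acts at times $t_0<\dots<t_M$. In campaign $k$ it chooses $u_k=(u_{1,k},\dots,u_{N,k})^\top\in[0,\bar u]^N$, where $0<\bar u<1$, and spends $\sum_i u_{i,k}$. The dynamics is

$$
\dot x=-Lx\ \text{ outside the campaign times},\qquad x_i(t_k)=u_{i,k}\,d+(1-u_{i,k})\,x_i(t_k^-). \tag{1}
$$

The *final cost* is

$$
J^\infty=\sum_{i=1}^N\lim_{t\to\infty}|x_i(t)-d|.
$$

The *per-campaign cost* $J_k$ is the value that $J^\infty$ would take if the campaigns after $t_k$ were cancelled. In particular $J_M=J^\infty$.

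Throughout, the network consists of one or more clusters with no links between them, and each cluster contains a directed spanning tree. We call the network *connected* if there is one cluster. This is Assumption 1 of [1].

Like [1], we use the basic facts on linear consensus [12, Chapter 2]. The matrix $e^{-Lt}$ is row stochastic for $t\ge0$. Under $\dot x=-Lx$, all opinions in a cluster $\mathcal C$ converge to the conserved quantity $\sum_{i\in\mathcal C}v_ix_i$. Here $(v_i)_{i\in\mathcal C}$ is the left null vector of the cluster's Laplacian, normalized to have sum $1$, and it is nonnegative. No other outside result is needed.

**Definition 1.** The number $v_i$ is the *centrality* of agent $i$. Let $w_i=|\mathcal C|\,v_i$, where $\mathcal C$ is the cluster of $i$. The *influence power* of agent $i$ in campaign $k$ is

$$
s_i^k=w_i\,|d-x_i(t_k^-)|.
$$

## 3. Preliminaries

Put $z_i=|d-x_i|$. Both parts of (1) keep the opinions in $[0,1]$, so $z=x$ if $d=0$ and $z=\mathbf 1-x$ if $d=1$. Since $L\mathbf 1=0$, in either case (1) becomes

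$$
\dot z=-Lz,\qquad z_i(t_k)=(1-u_{i,k})\,z_i(t_k^-). \tag{2}
$$

If no campaign follows $t_k$, the distance of each of the $|\mathcal C|$ members of a cluster $\mathcal C$ tends to $\sum_{i\in\mathcal C}v_iz_i(t_k)$. Adding over the clusters gives

$$
J_k=w^\top z(t_k)=\sum_{i=1}^N s_i^k\,(1-u_{i,k}). \tag{3}
$$

For a budget $\beta\ge0$, let $q=\lfloor\beta/\bar u\rfloor$ and define

$$
y_j^*(\beta)=\begin{cases}\bar u & \text{if } 1\le j\le q,\\ \beta-q\bar u & \text{if } j=q+1,\\ 0&\text{if } j>q+1.\end{cases} \tag{4}
$$

To *water-fill $\beta$ according to* a vector $c$ is to list the indices by nonincreasing $c_i$, breaking ties in any way, and to give $y_j^*(\beta)$ to the $j$-th index in the list. This allocation respects both the budget $\beta$ and the bound $\bar u$.

**Lemma 1.** *Let $c\in[0,\infty)^n$ and $\beta\ge0$. Water-filling $\beta$ according to $c$ maximizes $c^\top y$ over all $y\in[0,\bar u]^n$ with $\sum_j y_j\le\beta$.*

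**Proof:** Number the indices in the order of the list, and set $c_{n+1}=0$. Then

$$
c^\top y=\sum_{j=1}^n(c_j-c_{j+1})(y_1+\dots+y_j)\le\sum_{j=1}^n(c_j-c_{j+1})\min\{j\bar u,\beta\}.
$$

The $j$-th partial sum of (4) is exactly $\min\{j\bar u,\beta\}$, so water-filling gives equality. ∎

## 4. Analysis of the broadcasting benchmark

A broadcasting policy treats all agents alike: $u_k=\alpha_k\mathbf 1$ with $\alpha_k\in[0,\bar u]$. A total budget $B\ge0$ imposes $\sum_{k=0}^M\alpha_k\le B/N$.

**Proposition 4.1.** *Among broadcasting policies with total budget $B$, the final cost is minimized by spending as early as possible, that is, by $\alpha_k^*=y^*_{k+1}(B/N)$ for $k=0,\dots,M$.*

**Proof:** Each jump in (2) is now multiplication by a scalar, and $w^\top z$ is constant between jumps. Hence

$$
J^\infty=w^\top z(t_0^-)\prod_{k=0}^M(1-\alpha_k).
$$

Take any feasible $\alpha$. The product is symmetric, so we may assume $\alpha_0\ge\dots\ge\alpha_M$. The numbers $c_k=1/(1-\alpha_k)$ are then positive and nonincreasing, and Lemma 1 gives $c^\top\alpha\le c^\top\alpha^*$. Applying $1+r\le e^r$ to each of the positive factors below, we get

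$$
\prod_{k=0}^M\frac{1-\alpha_k^*}{1-\alpha_k}=\prod_{k=0}^M\bigl(1+c_k(\alpha_k-\alpha_k^*)\bigr)\le e^{c^\top\alpha-c^\top\alpha^*}\le1. \qquad ∎
$$

**Remark 1.** This is Proposition 4.1 of [1], whose displayed schedule must be read with campaigns counted from $1$ in order to respect the budget. The product formula above also appears there. The KKT conditions do not by themselves settle this case, because $\sum_k\log(1-\alpha_k)$ is concave. When the even split of the whole budget is feasible, it satisfies those conditions too, although it maximizes the product among schedules that spend everything.

## 5. Optimal targeted strategies

We now fix campaign budgets $\beta_0,\dots,\beta_M\ge0$ and require

$$
u_k\in[0,\bar u]^N,\qquad \sum_{i=1}^N u_{i,k}\le\beta_k\qquad(k=0,\dots,M). \tag{5}
$$

### 5.1. The cost of one campaign

**Proposition 5.1.** *For any number of clusters and any state $x(t_k^-)\in[0,1]^N$, the cost $J_k$ is minimized under (5) by water-filling $\beta_k$ according to $s^k$.*

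**Proof:** By (3), minimizing $J_k$ means maximizing $(s^k)^\top u_k$. Since $s^k\ge0$, Lemma 1 applies. ∎

In a connected network $s_i^k=Nv_i|d-x_i(t_k^-)|$, and this is Proposition 5.1 of [1]. With several clusters it is the rule in Proposition 5.3 of [1], applied to the per-campaign cost.

### 5.2. The final cost for long campaigns

In the *long-campaign model* of [1], opinions settle completely between campaigns:

$$
x(t_k^-)=\lim_{t\to\infty}e^{-Lt}x(t_{k-1})\qquad(k=1,\dots,M).
$$

**Proposition 5.2.** *Consider a connected network in the long-campaign model. The final cost is minimized under (5) by water-filling $\beta_0$ according to $\bigl(v_i|d-x_i(t_0^-)|\bigr)_i$ and each of $\beta_1,\dots,\beta_M$ according to $v$.*

**Proof:** Just before campaign $k\ge1$, every agent is at distance $J_{k-1}/N$ from the target. Thus $s^k=J_{k-1}v$, and (3) reads $J_k=J_{k-1}(1-v^\top u_k)$. For every policy, therefore,

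$$
J^\infty=N\Bigl(\sum_{i=1}^N v_i\,|d-x_i(t_0^-)|\,(1-u_{i,0})\Bigr)\prod_{k=1}^M\bigl(1-v^\top u_k\bigr). \tag{6}
$$

Each factor is nonnegative and involves one campaign only. By Lemma 1 the stated policy minimizes every factor, so it minimizes the product. ∎

This is Proposition 5.2 of [1], and the proof of the main result is complete.

### 5.3. The final cost in clustered networks

Proposition 5.3 of [1] asserts that water-filling according to $s^k$ in every campaign minimizes a cost written $J(u)$. The derivative $\partial J/\partial u_{i,k}=-s_i^k$ used in its proof is that of $J_k$, and Proposition 5.1 establishes the assertion for that cost. The text preceding it, however, concerns $J^\infty$. **For $J^\infty$ the assertion is false**, as Section 6 shows.

To correct it, the weights must take the later campaigns into account. Let $P_k=e^{-L(t_k-t_{k-1})}$, or $P_k=\lim_{t\to\infty}e^{-Lt}$ in the long-campaign model. For a given policy, define

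$$
w^M=w,\qquad w^{k-1}=P_k^\top\bigl(I-\operatorname{diag}(u_k)\bigr)w^k,\qquad \tilde s_i^k=w_i^k\,z_i(t_k^-).
$$

The vectors $w^k$ are the usual costates of optimal control (compare the use of the maximum principle in [4]).

**Proposition 5.3.** *For any number of clusters, with finite intervals between campaigns or in the long-campaign model, some minimizer of $J^\infty$ under (5) has the following property. Each $u_k$ is a water-filling of $\beta_k$ according to the vector $\tilde s^k$ evaluated at that minimizer.*

**Proof:** By (2) and the recursion, $(w^k)^\top z(t_k)$ does not depend on $k$. By (3) it equals $J^\infty$ for $k=M$. Hence, for every $k$,

$$
J^\infty=\sum_{i=1}^N\tilde s_i^k\,(1-u_{i,k}), \tag{7}
$$

where $\tilde s^k$ is nonnegative and does not depend on $u_k$.

A minimizer exists by compactness. For $k=0,\dots,M$ in turn, replace $u_k$ by a water-filling according to the current $\tilde s^k$. By (7) and Lemma 1, the cost never increases. We end with a minimizer in which each $u_k$ is a permutation of $(y_1^*(\beta_k),\dots,y_N^*(\beta_k))$.

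Now evaluate all the $\tilde s^k$ at this last policy. If $\tilde s_i^k>\tilde s_j^k$ and $u_{i,k}<u_{j,k}$, exchanging these two controls would strictly lower (7), which is impossible. So if we list the agents by nonincreasing $\tilde s^k_i$, breaking ties by nonincreasing $u_{i,k}$, the entries of $u_k$ appear in nonincreasing order. This is the order in (4). ∎

Unlike Propositions 5.1 and 5.2, this result does not give an explicit policy, because the ranking in one campaign depends on the controls in the others.

## 6. An example with discrete actions

Take three agents, with $a_{12}=a_{21}=1$ and no other links. The clusters are $\{1,2\}$ and $\{3\}$, so $w=(1,1,1)^\top$. Let

$$
d=0,\qquad x(t_0^-)=(0.8,\ 0,\ 1)^\top,\qquad M=1,\qquad \bar u=\beta_0=\beta_1=\tfrac12 .
$$

Here $s^k=x(t_k^-)$, so water-filling according to $s^k$ halves the largest opinion. The final cost is the sum of the opinions just after $t_1$. Put $\theta=e^{-2(t_1-t_0)}<1$, with $\theta=0$ in the long-campaign model.

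The rule first selects agent 3, which leads to

$$
x(t_1^-)=\bigl(0.4(1+\theta),\ 0.4(1-\theta),\ 0.5\bigr)^\top .
$$

Its final cost is therefore

$$
1.3-\tfrac12\max\{0.4(1+\theta),\ 0.5\}>0.9 .
$$

Selecting agent 1 first and agent 3 second costs $0.4+0.5=0.9$, because $x_1+x_2$ is conserved between campaigns. The rule based on $s^k$ is thus strictly suboptimal for every positive interval between the two campaigns, and also in the long-campaign model, where it costs $1.05$. For the better policy, the corrected powers are $\tilde s^0=(0.8,\ 0,\ 0.5)^\top$, and they do rank agent 1 first.

## 7. Conclusions

For connected networks, the water-filling results of [1] follow from identity (3) and Lemma 1: the per-campaign cost is affine, and the long-campaign final cost is the product (6). The same tools settle broadcasting and the per-campaign problem with clusters. For the final cost with several clusters, some optimal policy still has the water-filling form, but it cannot in general be found by ranking the agents by their current influence power.
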